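# The State Estimation Error of Noisy "Beam-Pointing" Channels with Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave base station must find the direction of its user before it can benefit from beamforming, and the echoes it relies on are noisy. Li and Caire determined the minimum Hamming distortion of the binary beam-pointing (BBP) channel with $M$ equally likely directions, at most $B$ active beams per slot and blocks of $L$ slots, assuming noiseless feedback. We let the feedback pass through an arbitrary binary-input memoryless channel whose law does not depend on the number of active beams. For every such channel that is neither noiseless nor useless, the minimum distortion equals $2\,\mathbb P\big((M/B)T+G>L\big)$ up to an error $O(L^{-1/6}\log L)$, uniformly in $M$ and $B$. Here $T$ has an explicit law determined by one-sided sequential tests, and $G$ is an independent Gaussian variable. For erasure feedback we give an exact formula at every block length, which contains the theorem of Li and Caire. We also find the limiting capacity–distortion function when $M/B$ and $\log M$ grow linearly in $L$. In contrast to the noiseless model, sensing can cost communication rate.

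## I. Introduction

Millimeter-wave links overcome their path loss with narrow beams, so the base station (BS) must first learn the angle of departure (AoD) of its user. In joint communication and sensing, the BS learns this angle from the backscatter of its own transmissions. The AoD changes slowly, which leads to a channel with in-block memory [1], and a peak power limit bounds the number of directions illuminated at once.

Li and Caire introduced the BBP channel as a model of this situation. They found its capacity [2] and its minimum distortion under a peak constraint [3], and showed that one strategy attains both. Their journal paper [4] also treats an average constraint. In these works the BS learns without error whether a beam hit the user. The sensing problem is then a combinatorial search with small sets [5], whose average-case version was recently studied in [6]. Noise appears in the Gaussian beam-pointing models of [7], [8], which also allow power allocation. In [8], sensing is measured by mutual information, and the inner and outer bounds are given as optimization problems.

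Noisy search has also been studied in other forms. Second-order limits for non-adaptive queries appear in [9], and variable-length search with size-dependent noise in [10], [11]. For one cell observed at a time, there are results on optimal scanning rules [12], [13] and on the expected time to find an atypical sequence [14], [15]. To our knowledge, none of these works determines the optimal error probability at a fixed deadline for general noise and a general limit on the query size.

*Contribution:* We remove the noiseless assumption from the main theorem of [3].

- Theorem 1 gives the minimum distortion for every noisy binary-input memoryless feedback channel. Its error term vanishes as $L\to\infty$, uniformly in $M$ and $B$. The output alphabet is arbitrary, and no symmetry or moment condition is needed.
- Proposition 1 gives an exact formula for erasure feedback, including the noiseless case.
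- Theorem 2 gives the limiting capacity–distortion function when $M/B$ and $\log M$ are proportional to $L$.

Several ingredients are known. The optimality of likelihood-ratio thresholds in Lemma 1 is classical [16], [17], and we prove the form we need. Likelihood-driven scanning appears in [12], [13], and coarse search followed by refinement in [10]. The change-of-measure and threshold-decoding bounds are standard [18]. For discrete channels with a unique optimal input, it is known that feedback does not improve the second-order coding rate [19]. The new step is to show that, up to the stated error, every strategy pays the sum of two independent delays with explicit laws, and that one strategy pays no more.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. Logarithms are natural and $\mathrm{KL}$ denotes relative entropy. The letter $c$ denotes positive constants that depend only on the feedback channel and may change from line to line.

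## II. System Model

Fix integers $1\le B\le M$ and $L$, and put $K=M/B$ and $m=\log M$. The AoD $S$ is uniform on $[M]$, constant over a block of $L$ slots, and independent across blocks. The receiver knows $S$ and the BS does not. In slot $j$ the BS illuminates a set $X_j\subseteq[M]$ with $|X_j|\le B$. Let
$$U_j=\mathbb 1\{S\in X_j\},$$
and call the slot a *hit* if $U_j=1$.

Given $U_j=u$, a pair $(Y_j,Z_j)$ is drawn from a fixed law on standard Borel spaces, independently of $S$ and the past. The receiver observes $Y_j\sim\widetilde W_u$, and the BS observes $Z_j\sim W_u$ at the end of the slot. The model of [3] is $Y_j=Z_j=U_j$.

**Definition 1.** A *strategy* chooses $X_j$ as a function of $(\Theta,Z^{j-1})$ and an estimate $\hat S$ as a function of $(\Theta,Z^L)$, where $\Theta$ is a random variable independent of $S$. Distinct one-hot vectors are at Hamming distance 2, so the minimum distortion is
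$$D(M,B,L)=\inf_{\text{strategies}}2\,\mathbb P(\hat S\ne S).$$

If $W_0=W_1$, the feedback is useless and $D=2(1-1/M)$. If $W_0$ and $W_1$ are mutually singular, it is noiseless. We call every other channel *noisy*, and assume a noisy channel everywhere except in Proposition 1.

Let $Q_q=(1-q)W_0+qW_1$, and let $I(q)$ be the mutual information of $W$ with a Bernoulli$(q)$ input. The function $I$ is continuous and strictly concave. Let $p\in(0,1)$ be its maximizer, and define
$$C=I(p),\qquad w_u=\frac{dW_u}{dQ_p},\qquad \imath(u,z)=\log w_u(z).$$
For both $u=0$ and $u=1$, the variable $\imath(u,Z)$ has mean $C$ under $W_u$. Let $V_u$ be its variance and put $V=(1-p)V_0+pV_1$. We have
$$(1-p)w_0+pw_1=1,\tag{1}$$
so $\imath$ is bounded above. Also $W_u(\imath(u,Z)<-x)\le e^{-x}$, so $\imath$ has exponential tails. Finally, $V>0$. Otherwise each $w_u$ would take only the values $0$ and $e^C>1$, and (1) would force disjoint supports.

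We next consider testing a single direction. Under $\mathbb P_u$, let samples be i.i.d. with law $W_u$. Let $\Lambda_n$ be the sum of $\xi=\log(w_1/w_0)\in[-\infty,\infty]$ over the first $n$ samples. With $\beta=\int\sqrt{w_0w_1}\,dQ_p<1$, Markov's inequality gives
$$\mathbb P_0(\Lambda_n\ge x)\le e^{-x/2}\beta^n,\qquad \mathbb P_1(\Lambda_n\le x)\le e^{x/2}\beta^n.\tag{2}$$
The maximal inequality for nonnegative supermartingales gives
$$\mathbb P_0(\sup_n\Lambda_n\ge x)\le e^{-x},\qquad \mathbb P_1(\inf_n\Lambda_n\le -x)\le e^{-x}.\tag{3}$$

**Definition 2.** The *acquisition function* is
$$\varphi(\tau)=\sup\{\mathbb P_1(N=\infty):\ \mathbb E_0N\le\tau\},\qquad \tau\ge0,$$
where $N$ ranges over randomized stopping times with values in $\{0,1,\dots,\infty\}$. We set $\varphi(\tau)=0$ for $\tau<0$.

Thus $\varphi(\tau)$ is the best probability of never abandoning the true direction when a false direction may receive $\tau$ probes on average. To evaluate it, define for $a\ge0$
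$$N_a=\inf\{n\ge0:\Lambda_n<-a\},\qquad N_a^-=\inf\{n\ge0:\Lambda_n\le-a\}.$$
By (2) and (3),
$$\mathbb E_0N_a^2\le c(1+a)^2,\qquad \mathbb P_1(N_a<\infty)\le e^{-a}.\tag{4}$$
Let $H=-\Lambda_{N_0}\in(0,\infty]$ be the first ladder height under $\mathbb P_0$. Put $\mu=\mathbb E_0N_0$ and $\alpha=1-\mathbb E_0e^{-H}$. With i.i.d. copies $H_i$ of $H$, define the renewal measure on $[0,\infty)$ and its inverse by
$$\Gamma(\cdot)=\sum_{k\ge0}\mathbb P(H_1+\dots+H_k\in\cdot),\qquad a(\tau)=\inf\{a\ge0:\mu\Gamma([0,a])>\tau\},$$
where $\inf\emptyset=\infty$.

**Lemma 1.** *For $\tau\ge0$,*
$$\varphi(\tau)=\frac{\alpha}{\mu}\int_0^\tau e^{-a(t)}\,dt.\tag{5}$$
*The function $\varphi$ is a 1-Lipschitz distribution function with finite mean, and it is concave on $[0,\infty)$. For $0\le\tau<\mu\Gamma([0,\infty))$ there are randomized stopping times $N(\tau)\le N_{a(\tau)}$, nondecreasing in $\tau$, with $\mathbb E_0N(\tau)=\tau$ and $\mathbb P_1(N(\tau)=\infty)=\varphi(\tau)$.*

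*Proof.* Cut the walk at its successive strict record lows. The piece starting at the record $-y$ lies within the first $N_a$ steps exactly when $y\le a$. Under $\mathbb P_0$ this piece has mean length $\mu$ and lowers $e^{\Lambda}$ by $\alpha e^{-y}$ on average. Hence
$$\mathbb E_0N_a=\mu\Gamma([0,a]),\qquad \mathbb P_1(N_a=\infty)=1-\mathbb E_0e^{\Lambda_{N_a}}=\alpha\int_{[0,a]}e^{-y}\,\Gamma(dy).\tag{6}$$
The same formulas hold for $N_a^-$ with $[0,a)$ in place of $[0,a]$.

Fix $a$ and put $\lambda=\alpha e^{-a}/\mu$. For $x\ge0$, let $g(x)=\mathbb E_0[xe^{\Lambda_{N'}}+\lambda N']$, where $N'=\inf\{n\ge0:xe^{\Lambda_n}<e^{-a}\}$. By (6),
$$g(x)=x-h(x),\qquad h(x)=\alpha\int[xe^{-y}-e^{-a}]^+\,\Gamma(dy).$$
For $x\ge e^{-a}$, conditioning on the first sample gives $g(x)-\mathbb E_0g(xe^\xi)=\lambda$. For $x\le e^{-a}$, this difference equals $x(1-\mathbb E_0e^\xi)+\mathbb E_0h(xe^\xi)$. That expression is nondecreasing in $x$, so it is at most $\lambda$. Therefore $g(e^{\Lambda_n})+\lambda n$ is a $\mathbb P_0$-submartingale.

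Since $0\le g(x)\le x$, optional stopping gives, for every randomized stopping time $N$,
$$g(1)\le\lambda\mathbb E_0N+\mathbb E_0[e^{\Lambda_N};N\le n]+\mathbb E_0g(e^{\Lambda_n}).$$
The middle term is at most $\mathbb P_1(N<\infty)$. By (4), $g$ grows at most logarithmically, so $g(x)/\sqrt x$ is bounded and the last term is $O(\beta^n)$. Letting $n\to\infty$ gives
$$\mathbb P_1(N=\infty)-\lambda\mathbb E_0N\le h(1).\tag{7}$$
By (6), both $N_a$ and $N_a^-$ attain equality.

Now take $a=a(\tau)$ and an independent $\omega$ uniform on $(0,1)$. Set $N(\tau)=N_a$ if $\mu\Gamma([0,a))+\omega\mu\Gamma(\{a\})<\tau$, and $N(\tau)=N_a^-$ otherwise. This family is nondecreasing, has $\mathbb E_0N(\tau)=\tau$, and attains equality in (7). It therefore attains $\varphi(\tau)$, and (6) becomes (5) after the substitution $y=a(t)$.

Since $\alpha\int e^{-y}\Gamma(dy)=\alpha\sum_{k\ge0}(1-\alpha)^k=1$, the right side of (5) tends to 1 as $\tau\uparrow\mu\Gamma([0,\infty))$. Hence (5) holds for all $\tau\ge0$. Concavity and the Lipschitz bound follow from (5) and $\alpha\le1\le\mu$. By (4), $1-\varphi$ decays exponentially. ∎

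For a binary symmetric channel with crossover probability $\delta\in(0,1/2)$, the function $\varphi$ is the linear interpolation of
$$\varphi\Big(\frac{k}{1-2\delta}\Big)=1-\Big(\frac{\delta}{1-\delta}\Big)^k,\qquad k=0,1,\dots$$
If hits are missed with probability $\delta$ and there are no false alarms, it interpolates $\varphi(k)=1-\delta^k$.

## III. Main Results

We first state the distortion formula and prove its converse part. We then give a strategy that attains it, and finally treat erasures and communication.

### A. Minimum Distortion

Let $T$ have distribution function $\varphi$, let $G_0$ be an independent standard Gaussian variable, and put
$$G=\frac{\log M}{C}+\sqrt{\frac{V\log M}{C^3}}\;G_0.$$

**Theorem 1.** *For every noisy feedback channel there is a constant $c$ such that, for all $L\ge2$ and all $1\le B\le M$,*
$$\Big|\,D(M,B,L)-2\,\mathbb P\Big(\frac MB\,T+G>L\Big)\Big|\le c\,L^{-1/6}\log L.\tag{8}$$

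**Remark 1.** The term $KT$ is the time needed to find a sector containing the user, and $G$ is the time needed to resolve the direction. If $K=o(\sqrt L)$, the first term is negligible and (8) gives the normal approximation of channel coding. If $K/L\to\kappa\in(0,\infty)$ and $m/L\to\rho<\infty$, then
$$D(M,B,L)\to D_{\min}:=2-2\varphi\Big(\frac{1-\rho/C}{\kappa}\Big).\tag{9}$$
For example, with $\kappa=0.8$ and $\rho=0$ the noiseless distortion is eventually zero, whereas crossover probability $0.1$ gives $D_{\min}=2/9$.

For the proof, write
$$F(t)=\mathbb P(KT+G\le t),\qquad \varepsilon=L^{-1/6}\log L,\qquad r=\varepsilon\sqrt L=L^{1/3}\log L.$$
By enlarging $c$ in (8), we may assume that $L$ exceeds any constant depending only on the channel. In the next two lemmas, $c_0$ is any such constant.

**Lemma 2.** *(a) If $m\le CL/4$, then $1-F(L/2)\le c(K+\sqrt L)/L$.*

*(b) If $|s|\le c_0\varepsilon(K+\sqrt L)$, then $|F(L+s)-F(L)|\le c\varepsilon$.*

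*Proof.* Part (a) is Markov's inequality for $KT+|G-\mathbb EG|$ at level $L/4$. For (b), if $K\ge\sqrt L$, use that $F$ is $(1/K)$-Lipschitz. If $K<\sqrt L$ and $m>CL/4$, the Gaussian term makes $F$ Lipschitz with constant $c/\sqrt L$. In the remaining case $|s|\le L/2$, and (a) applies. ∎

**Lemma 3.** *Let $0\le n\le L$. Let $J_n$ be a sum of $n$ independent variables, each with mean $C$ and third absolute central moment at most $c_0$, such that $|\operatorname{Var}J_n-nV|\le c_0$. For $|x|\le c_0r$,*
$$\mathbb P(G\le n-cr)-c\varepsilon\le\mathbb P(J_n\ge m+x)\le\mathbb P(G\le n+cr)+c\varepsilon.$$

*Proof.* Put $\Xi=nC-m+\sqrt{nV}\,G_0$ and $y=(c_0+2)r$. Then
$$\mathbb P(\Xi\ge y)-c\varepsilon\le\mathbb P(J_n\ge m+x)\le\mathbb P(\Xi\ge-y)+c\varepsilon.$$
For $n\ge L^{1/3}$ this follows from the Berry–Esseen theorem. For smaller $n$, Chebyshev's inequality places both $J_n-m$ and $\Xi$ within $r$ of $nC-m$, except with probability $c\varepsilon$.

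Let $\Xi'=nC-m+\sqrt{mV/C}\,G_0$, which has the law of $C(n-G)$. Put $s=\sqrt{nC}$, $t=\sqrt m$ and $v=\sqrt{V/C}\,|G_0|$. Except with probability $c\varepsilon$, we have $v\le\sqrt y/2$. If then $|s-t|\le2\sqrt y$, we get $|\Xi-\Xi'|=v|s-t|\le y$. Otherwise
$$|s^2-t^2|>2\sqrt y\,(s+t)\ge v(s+t)+3y,$$
so $\Xi$ and $\Xi'$ have the same sign and both exceed $3y$ in absolute value. In either case, $\Xi\ge-y$ implies $\Xi'\ge-2y$, and $\Xi'\ge2y$ implies $\Xi\ge y$. ∎

Fix any strategy. Define the evidence for the true direction, and the time at which it becomes large, by
$$\Lambda_j^*=\sum_{i\le j:\,U_i=1}\xi(Z_i),\qquad b=\tfrac12\log L,\qquad \sigma=\inf\{j\in[L]:\Lambda_j^*\ge b\}.$$
The peak constraint enters the converse only through the next lemma.

**Lemma 4.** *For every $t\in[L]$, we have $\mathbb P(\sigma\le t)\le\varphi(t/K)+c\varepsilon$. The expected number of hits up to slot $\min(\sigma,L)$ is at most $c\log L$.*

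*Proof.* Fix a direction $k$ and generate the feedback from two independent sequences. A slot with $k\in X_j$ reads the next entry of the first sequence. Any other slot reads the next entry of the second, which is i.i.d. $W_0$. If the first sequence has law $\mathbb P_1$, we obtain the system given $S=k$. If it has law $\mathbb P_0$, we obtain a system whose feedback is i.i.d. $W_0$, and the law of this system does not depend on $k$.

Let $n_k$ count the slots $j\le t$ with $k\in X_j$. This is a stopping time for the first sequence, randomized by $\Theta$ and the second sequence. The peak constraint gives
$$\sum_{k=1}^M\mathbb E_0n_k\le Bt.$$

On the first sequence, let $\eta=\inf\{n:\Lambda_n\ge b\}$. Define a stopping time $N$ by $N=n_k$ if $\eta>n_k$, and $N=\inf\{n>\eta:\Lambda_n<0\}$ otherwise. By (3), applied after time $\eta$,
$$\mathbb P_1(N=\infty)\ge\mathbb P_1(\eta\le n_k)-e^{-b}=\mathbb P(\sigma\le t\mid S=k)-e^{-b}.$$
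By (2) and (3),
$$\mathbb E_0N-\mathbb E_0n_k\le\sum_{n\ge0}\mathbb P_0(\eta\le n,\ \Lambda_n\ge0)\le\sum_{n\ge0}\min(e^{-b},\beta^n)\le cbe^{-b}.$$
Definition 2 and the Lipschitz bound give $\mathbb P(\sigma\le t\mid S=k)\le\varphi(\mathbb E_0n_k)+c\varepsilon$. Averaging over $k$ and using the concavity and monotonicity of $\varphi$ proves the first claim.

The number of hits in the second claim is at most $\eta$, and $\mathbb E_1\eta\le cb$ by (2). ∎

*Proof of Theorem 1, converse.* We show that $\mathbb P(\hat S=S)\le F(L)+c\varepsilon$. For $M<L^{3/4}$ this follows from Lemma 2(a), so assume $M\ge L^{3/4}$.

For any probability density $f$ with respect to $Q_p^L$ and any real $\gamma$,
$$\mathbb P\Big(\hat S=S,\ \sum_{j=1}^L\imath(U_j,Z_j)-\log f(Z^L)\le m-\gamma\Big)\le e^{-\gamma}.\tag{10}$$
Indeed, given $\Theta$ and $S=k$, the density of $Z^L$ on this event is at most $Me^{-\gamma}f$, and the decision regions of different $k$ are disjoint.

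For $f=\prod_jw_0(z_j)$, the log-ratio in (10) is $\Lambda_L^*$. Hence
$$\mathbb P(\hat S=S,\ \sigma=\infty)\le e^b/M\le L^{-1/4}.\tag{11}$$

Next put $\psi=w_1-w_0$, which is bounded and has mean zero under $Q_p$. Apply (10) with $\gamma=2\log L$ to the $2L$ densities
$$f_{t,\pm}(z^L)=\prod_{j<t}w_0(z_j)\prod_{j>t}\big(1\pm L^{-1/3}\psi(z_j)\big),\qquad t\in[L],$$
and take a union bound. When $t=\sigma$, the slots $j\le\sigma$ contribute at most $b+c$ to the log-ratio. For the later slots, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and choose the better sign. Outside an event of probability $2/L$, the event $\{\hat S=S,\ \sigma\le L\}$ then implies
$$m\le\sum_{j>\sigma}\imath(U_j,Z_j)-L^{-1/3}\Big|\sum_{j>\sigma}\psi(Z_j)\Big|+cr.\tag{12}$$

Condition on $S$, $\Theta$ and the history up to $\sigma\le L$, and let $n=L-\sigma$. Generate the remaining feedback from two fresh i.i.d. sequences, with law $W_1$ for hits and $W_0$ for other slots. Let $J_n$ be the sum of $\imath$ over the first $\lfloor np\rfloor$ entries of the $W_1$ sequence and the first $n-\lfloor np\rfloor$ entries of the $W_0$ sequence. It satisfies the assumptions of Lemma 3.

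By Bernstein's inequality and a union bound, the following holds with probability at least $1-1/L$. For every $d$ and every run of $d$ consecutive entries among the first $L$ of either sequence, the sums of $\imath$ and of $\psi$ are within $c(\sqrt{d\log L}+\log L)$ of their means.

Assume this event, and write the actual number of hits after $\sigma$ as $np+\Delta$. The first sum in (12) is obtained from $J_n$ by adding one run and removing another of the same length, at most $|\Delta|+1$. Their means cancel, so
$$\sum_{j>\sigma}\imath(U_j,Z_j)\le J_n+c\sqrt{|\Delta|\log L}+c\log L.$$
By (1), $w_u=1+(u-p)\psi$. Thus $\psi$ has mean $\chi(u-p)$ under $W_u$, where $\chi=\int\psi^2dQ_p>0$. Consequently
$$\Big|\sum_{j>\sigma}\psi(Z_j)\Big|\ge\chi|\Delta|-c\sqrt{L\log L}.$$
The maximum over $\Delta$ of $c\sqrt{|\Delta|\log L}-L^{-1/3}\chi|\Delta|$ is $O(r)$. So (12) implies $J_n\ge m-cr$, whatever the strategy does after $\sigma$.

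Combining this with (11) and Lemma 3, and taking $G$ independent of $\sigma$, gives
$$\mathbb P(\hat S=S)\le\mathbb P(\sigma\le L,\ \sigma\le L+cr-G)+c\varepsilon.$$
Conditioning on $G$ and applying Lemma 4 bounds the right side by $F(L+cr)+c\varepsilon$. Lemma 2(b) completes the converse. ∎

### B. Estimation Strategy

Partition $[M]$ into $\lceil K\rceil$ sectors of at most $B$ directions each. Every sector has its own log-likelihood walk, formed from the slots in which it is probed, and its own copy of the stopping times $N(\tau)$ of Lemma 1. Let $\tau_L=\mathbb E_0N_{\log L}$. The strategy has two phases.

1. **Sweep.** Make passes $i=1,2,\dots$ as long as $i/L<\tau_L$. In pass $i$, visit the sectors in order. Illuminate the visited sector until its total number of probes reaches $N(i/L)$, which may take no slots. As soon as some walk reaches $3\log L$, end the sweep and select that sector.
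2. **Refinement.** Draw independent Bernoulli$(p)$ bits $x_j(k)$ for the remaining slots $j$ and the directions $k$ of the selected sector. Send $X_j=\{k:x_j(k)=1\}$. Output a direction that maximizes the score $\sum_j\imath(x_j(k),Z_j)$.

If no sector is selected, the estimate is arbitrary. Both phases respect the peak constraint. For the analysis, let the sweep run past slot $L$ if necessary. Let $A$ be the slot at which it selects the true sector, with $A=\infty$ if this never happens.

**Lemma 5.** *Let $K\le L^2$ and $s=\varepsilon(K+\sqrt L)$. For every real $t$,*
$$\mathbb P(A\le t+2s)\ge\varphi(t/K)-c\varepsilon.$$

*Proof.* We may assume $t\ge0$. Let $\tau$ be the largest multiple of $1/L$ with $\tau\le t/K$ and $\tau<\tau_L$. By (4), $\varphi(\tau_L)\ge1-1/L$, so $\varphi(\tau)\ge\varphi(t/K)-2/L$. Condition on $S$, give each sector an independent infinite sequence of samples, and consider four events.

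- The true sector has $N(\tau)=\infty$. This has probability $\varphi(\tau)$.
- No false sector's walk ever reaches $3\log L$. By (3), this fails with probability at most $KL^{-3}\le1/L$.
- The true sector's walk reaches $3\log L$ within $s$ samples. By (2) and $s\ge r$, this fails with probability at most $1/L$.
- The values $N(\tau)$ of the false sectors sum to at most $t+s$.

The sum in the last event has mean $(\lceil K\rceil-1)\tau\le t$. Since $N(\tau)\le N_{\log L}$, its variance is at most $cK\log^2L$ by (4). Since $s^2\ge4\varepsilon^2K\sqrt L$, Chebyshev's inequality bounds the failure probability by $cL^{-1/6}$.

When all four events occur, the sweep cannot get beyond the true sector in pass $L\tau$, and it cannot select a false sector. It therefore selects the true sector within $t+2s$ slots. ∎

*Proof of Theorem 1, achievability.* Completing the square gives $-G\le cG_0^2$. If $K>L^2$, then $F(L)\le\mathbb E[L-G]^+/K\le c\varepsilon$, and there is nothing to prove. So let $K\le L^2$.

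Condition on $S$ and on a value $A\le L$, and put $n=L-A$. The score $J_n$ of the true direction is a sum of $n$ i.i.d. terms with mean $C$ and variance $V$. The bits of any other direction are independent of the feedback, so by (1) the exponential of its score has mean 1. Hence some false score reaches $m+\log L$ with probability at most $1/L$. By Lemma 3, the conditional probability of success is at least
$$\mathbb P(J_n\ge m+\log L)-1/L\ge\mathbb P(G\le n-cr)-c\varepsilon.$$

Take $c\ge1$ and $G$ independent of $A$. We have $G\ge-r$ except with probability $c\varepsilon$, and then $A\le L-cr-G$ implies $A\le L$. Lemmas 5 and 2(b) now give
$$\mathbb P(\hat S=S)\ge\mathbb P(A\le L-cr-G)-c\varepsilon\ge F(L-cr-2s)-c\varepsilon\ge F(L)-c\varepsilon.\qquad∎$$

### C. Erasure Feedback

When the only noise is erasure, the distortion can be found exactly. Put
$$M_j=1+\sum_{i=0}^{j-1}\min(B,2^i).$$

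**Proposition 1.** *Suppose that $Z_j$ is an erasure with probability $\delta\in[0,1]$ and equals $U_j$ otherwise. Let $J\sim\mathrm{Binomial}(L,1-\delta)$. For all $M$, $B$ and $L$,*
$$D(M,B,L)=2\,\mathbb E\big[1-M_J/M\big]^+.$$

*Proof.* For the converse, fix $\Theta$ and the erasure pattern, leaving $j$ noiseless queries. At most $\min(B,2^{j-t})$ possible answer strings have their first 1 in position $t$. Including the zero string, there are at most $M_j$ strings, so at most $M_j$ directions are estimated correctly.

For achievability, when $x$ candidates remain, probe $y=\min(B,\lfloor x/2\rfloor)$ of them, and repeat the probe after an erasure. After $j$ unerased answers, the candidates are split into $f_j(x)$ nonempty classes, where
$$f_0(x)=\min(x,1),\qquad f_{j+1}(x)=f_j(y)+f_j(x-y).$$
It suffices to show $f_j(x)=\min(x,M_j)$ by induction. Since $\min(2^j,B+1)\le M_j\le2^j$, the induction hypothesis gives $f_j(z)=\min(z,2^j)$ for $z\le B+1$. In particular, $f_{j+1}(x)\le\min(x,M_{j+1})$.

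If $y=\lfloor x/2\rfloor$, then $f_{j+1}(x)=\min(x,2^{j+1})$, which gives equality. Otherwise $y=B<x-B$. If also $x-B\ge M_j$, then $f_{j+1}(x)=M_{j+1}$. If not, then $B<2^j$ and $f_{j+1}(x)=x$. ∎

**Remark 2.** The expression in [3, Theorem 1] is $2(1-f_L(M)/M)$ for this recursion with $x/2$ in place of $\lfloor x/2\rfloor$. The same induction applies to it, so that theorem is the case $\delta=0$.

### D. Capacity–Distortion Tradeoff

We now let the BS send a uniform message over many blocks. Each input depends on the message and all past feedback, and each state is estimated at the end of its block. Let $R_L(D)$ be the supremum of the rates, in nats per slot, achievable with vanishing decoding error and asymptotic average distortion at most $D$.

Let $\widetilde Q_q$, $\widetilde I(q)$ and $\widetilde C$ be the analogues of $Q_q$, $I(q)$ and $C$ for the data channel $\widetilde W$, which is arbitrary. For $0\le x\le C$, define
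$$\Psi(x)=\widetilde C-\max\{\widetilde I(q):I(q)\ge x\}.$$
Since $I$ and $\widetilde I$ are concave, $\Psi$ is convex and nondecreasing, with $\Psi(0)=0$. It is continuous because the endpoints of the interval $\{q:I(q)\ge x\}$ vary continuously with $x$. For $0<\rho<C$, put
$$t_0=1-\rho/C,\qquad \zeta(t)=(1-t)\,\Psi\Big(\frac{\rho}{1-t}\Big),\quad 0\le t\le t_0.$$
The function $\zeta$ is nondecreasing, because $\Psi(x)/x$ is.

**Theorem 2.** *Let the feedback channel be noisy, and let $L\to\infty$ with $K/L\to\kappa\in(0,\infty)$ and $m/L\to\rho\in(0,C)$. For $D\in(D_{\min},2]$, with $D_{\min}$ as in (9), let $t_D$ be the least $t\ge0$ with $\varphi(t/\kappa)=1-D/2$. Then*
$$\lim_{L\to\infty}R_L(D)=\widetilde C\,\mathbb E[1-\kappa T]^+-\mathbb E\big[\zeta(\kappa T);\ \kappa T\le t_D\big].\tag{13}$$

*Proof. Achievability.* Choose $t'\in(t_D,t_0)$ and $\rho'\in(\rho,C(1-t')]$. By concavity, $\varphi(t'/\kappa)>1-D/2$. Run the sweep of Section III-B. If it ends at slot $tL$, refine with Bernoulli$(q(t))$ bits. Here $q(t)$ maximizes $\widetilde I(q)$, subject to $(1-t)I(q)\ge\rho'$ when $t\le t'$, and without constraint otherwise.

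For this strategy, $\sigma\le A$ whenever $A\le L$. Lemmas 4 and 5 therefore show that $A'=\min(A,L)$ satisfies $A'/L\to\min(\kappa T,1)$ in law.

When $t\le t'$, compute the scores with $Q_{q(t)}$ in place of $Q_p$. Since $I(q(t))\ge\rho'$, the value $q(t)$ stays in a compact subset of $(0,1)$. Given $A\le t'L$, the true score thus has mean at least $\rho'L$ and variance $O(L)$ for each value of $A$. The threshold argument of Section III-B shows that the estimate is then correct with probability $1-o(1)$. Hence the distortion is strictly below $D$ for large $L$.

Let $\Theta$ collect the randomness of this strategy, with one bit array for each possible final slot of the sweep. A block is one use of a memoryless channel from $\Theta$ to $(S,Y^L)$. Given $(S,A')$, the variables $U_j$ with $j>A'$ are i.i.d. and are functions of $\Theta$. Therefore
$$I(\Theta;S,Y^L)\ge I(\Theta;Y^L\mid S,A')-\log L\ge\mathbb E\big[(L-A')\widetilde I(q(A'/L))\big]-\log L.$$
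Random coding over blocks achieves every smaller rate per block. The mean distortion over codebooks is strictly below $D$, so Markov's inequality yields codebooks meeting both requirements. Letting $L\to\infty$, then $\rho'\downarrow\rho$, then $t'\downarrow t_D$ gives the right side of (13).

*Converse.* Given a code, select a block uniformly at random. Let $\Theta$ consist of its index, the message, any encoder randomness, and everything that occurred in earlier blocks. Fano's inequality and the chain rule give, for each $L$, a one-block strategy with distortion at most $D+1/L$ and $I(\Theta;Y^L\mid S)\ge LR_L(D)-1$.

For this strategy, let $\sigma'=\min(\sigma,L)$ and $\hat t=\sigma'/L$. Let $\hat u$ be the fraction of hits among the slots after $\sigma'$, with $\hat u=0$ if there are no such slots. Fix $\delta>0$ and a finite set $\mathcal G\subset(0,1)$ such that every $u\in[0,1]$ has some $q\in\mathcal G$ with $\mathrm{KL}(\mathrm{Bern}(u)\|\mathrm{Bern}(q))\le\delta$. Let $\hat q$ be such a point for $\hat u$.

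Write $\widetilde w_u=d\widetilde W_u/d\widetilde Q_{1/2}$. For any positive probability density $f$ with respect to $\widetilde Q_{1/2}^L$,
$$I(\Theta;Y^L\mid S)\le\sum_jI(U_j;Y_j\mid Y^{j-1})\le\mathbb E\log\frac{\prod_j\widetilde w_{U_j}(Y_j)}{f(Y^L)}.$$
Take for $f$ the uniform mixture of the laws $\widetilde Q_{1/L}^{\,t}\times\widetilde Q_q^{\,L-t}$ over $(t,q)\in[L]\times\mathcal G$. Keeping only the component $(\sigma',\hat q)$ costs $\log(L|\mathcal G|)$. Up to slot $\sigma'$, a hit contributes at most $\log L$ to the log-ratio, and any other slot at most $2/L$. By Lemma 4, these slots contribute $O(\log^2L)$ in expectation.

For each fixed $q\in\mathcal G$, the later slots contribute $\sum_{j>\sigma'}\mathrm{KL}(\widetilde W_{U_j}\|\widetilde Q_q)$ plus a martingale term of variance $O(L)$. Since $\mathcal G$ is finite, the largest of these martingale terms has expected absolute value $O(\sqrt L)$. At $q=\hat q$ the sum of divergences equals
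$$(L-\sigma')\big[\widetilde I(\hat u)+\mathrm{KL}(\widetilde Q_{\hat u}\|\widetilde Q_{\hat q})\big]\le(L-\sigma')\big(\widetilde I(\hat u)+\delta\big).$$
Thus
$$R_L(D)\le\mathbb E[(1-\hat t)\widetilde I(\hat u)]+\delta+o(1).\tag{14}$$

For sensing, apply (10) with $\gamma=2\log L$ to the laws $W_0^{t-1}\times Q_p\times Q_q^{L-t}$, for $(t,q)\in[L]\times\mathcal G$. Together with (11) and the same martingale estimate for $W$, this gives
$$\mathbb P\big(\hat S=S,\ (1-\hat t)I(\hat u)<\rho-2\delta\big)\to0.\tag{15}$$

Pass to a subsequence that attains $\limsup R_L(D)$ and along which $(\hat t,\hat u,\mathbb 1\{\hat S=S\})$ converges in law to some $(t_*,u_*,e_*)$. Then $\mathbb P(e_*=1)\ge1-D/2$. Since $\delta$ is arbitrary, (15) shows that $e_*=1$ implies $(1-t_*)I(u_*)\ge\rho$, and hence $t_*\le t_0$, almost surely. By (14),
$$\limsup R_L(D)\le\mathbb E\big[(1-t_*)\widetilde C\big]-\mathbb E[\zeta(t_*);\ e_*=1].$$

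By Lemma 4, $t_*$ stochastically dominates $\min(\kappa T,1)$, so we may couple them with $t_*\ge\min(\kappa T,1)$. Both $(1-t)\widetilde C$ and
$$(1-t)\widetilde C-\zeta(t)=(1-t)\max\{\widetilde I(q):(1-t)I(q)\ge\rho\}$$
are nonincreasing in $t$. The bound is therefore at most
$$\widetilde C\,\mathbb E[1-\kappa T]^+-\mathbb E[\zeta(\kappa T);\ e_*=1].$$
Finally, $\zeta$ is nonnegative and nondecreasing, and $\mathbb P(e_*=1)\ge\mathbb P(\kappa T\le t_D)$. So the subtracted term is at least the one in (13). ∎

**Remark 3.** If $p$ also maximizes $\widetilde I$, then $\Psi\equiv0$ and the limit (13) does not depend on $D$. This includes output feedback, $Y_j=Z_j$, so the absence of a tradeoff found in [3] persists there in the limit. If instead $\widetilde I(p)<\widetilde C$ and $D_{\min}>0$, then $\zeta(t_0)>0$ and $\varphi$ is strictly increasing on $[0,t_0/\kappa]$. Every distortion close enough to $D_{\min}$ then costs a strictly positive rate.

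## IV. Conclusion

We determined the minimum distortion of the peak-constrained BBP channel under arbitrary memoryless feedback noise, up to an error $O(L^{-1/6}\log L)$ that is uniform in $M$ and $B$. The distortion is twice the probability that an acquisition delay and a Gaussian refinement delay together exceed the block length. For erasures the result is exact at every block length. When $M/B$ and $\log M$ are proportional to $L$, the same arguments give the limiting capacity–distortion function. We do not claim that the exponent $1/6$ is optimal. The results assume a uniform AoD and a noise law that does not depend on the number of active beams, so they do not cover the power allocation problems of [7], [8].
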